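# Graded Line Search Rules and Their Convergence under a Pointwise Differentiability Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shi, Kendricks, Xu and Tang proved that their modified Armijo, Goldstein and Wolfe methods converge when the objective is bounded below and its gradient is uniformly continuous. We let the Armijo constant decrease slightly with the length of the trial step, and prove that backtracking then needs no continuity of the gradient. It suffices that the objective be differentiable and bounded below and that, wherever the gradient is discontinuous, the first-order Taylor remainder decay at a prescribed rate. The rate may be arbitrarily slow and need not be uniform in the point. Under the angle condition, the gradient norms then have lower limit zero, and every cluster point is approached by a subsequence along which the gradients tend to zero. The full limit is retained under uniform continuity. One fixed rule covers all continuously differentiable functions and all differentiable semialgebraic functions that are bounded below, whereas the three classical and the three modified rules can all fail on one rational function in the plane. We determine exactly which rates a given rule tolerates, and show that no deterministic first-order method finds small gradients for all differentiable functions that are bounded below. For a function with Lipschitz gradient plus a smooth oscillation of amplitude and wavelength $\eta$, we obtain an iteration bound independent of $\eta$.

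**Keywords:** Unconstrained Minimization; Line Search Method; Discontinuous Gradient; Global Convergence; Convergence Rate

## 1. Introduction

We study the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f$ is Fréchet differentiable. Its gradient $g=\nabla f$ is not assumed to be continuous. A line search method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots, \tag{2}$$

and stops if it meets a zero gradient. We write $f_k=f(x_k)$ and $g_k=g(x_k)$. The unit direction, the step length and the initial rate of descent are

$$u_k=\frac{d_k}{\|d_k\|},\qquad t_k=\alpha_k\|d_k\|,\qquad \mu_k=-g_k^Tu_k .$$

The directions always satisfy the descent condition

$$\mu_k>0. \tag{3}$$

Conclusions about $\|g_k\|$ use the angle condition, with a constant $c\in(0,1]$:

$$\mu_k\ge c\|g_k\|. \tag{4}$$

Fix $\sigma\in(0,1/2)$, $\beta\in(0,1)$ and $\gamma\in(\sigma,1)$. The classical step size rules [2-4] share the following test for a length $t$:

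$$f_k-f(x_k+tu_k)\ge\sigma\mu_kt. \tag{5}$$

**Armijo rule.** Try $\alpha=s_k,\beta s_k,\beta^2s_k,\dots$ until $t=\alpha\|d_k\|$ passes (5).

**Goldstein rule.** Take a length $t_k$ that passes (5) and satisfies

$$f_k-f_{k+1}\le(1-\sigma)\mu_kt_k. \tag{6}$$

**Wolfe rule.** Take a length $t_k$ that passes (5) and satisfies

$$g_{k+1}^Tu_k\ge-\gamma\mu_k. \tag{7}$$

Shi, Kendricks, Xu and Tang [1] enlarged the set of acceptable steps by replacing (5) with

$$f_k-f(x_k+tu_k)\ge\sigma t\min\{t/2,\mu_k\}. \tag{8}$$

They call the resulting algorithms (NA), (NG) and (NW). Algorithm (NA) starts from

$$s_k=-\frac{g_k^Td_k}{L_k\|d_k\|^2}, \tag{9}$$

where $L_k$ lies between two positive constants. Their main result [1, Theorems 3.1-3.3] is that

$$\lim_{k\to\infty}\mu_k=0 \tag{10}$$

if $f$ is bounded below and $g$ is uniformly continuous on an open convex set containing the initial level set.

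Weaker assumptions are known for the classical rules. If $g$ is merely continuous, then gradient-related methods have only stationary cluster points [5,6], and the gradient norms have lower limit zero even for unbounded iterates [7]. One-sided conditions have also been used, including upper-$C^1$ functions [8] and one-sided Hölder regularity [9]. At a convex kink the gradient method can fail [10]. The positive results known to us all rest on a first-order estimate that is locally uniform in the base point, which keeps the steps from collapsing near a nonstationary point.

This raises three questions. Can local uniformity be dropped altogether? If so, must the step size rule change? Is differentiability alone enough?

We answer them using the test

$$f_k-f(x_k+tu_k)\ge\sigma\bigl(1-\psi(t)\bigr)\mu_kt, \tag{11}$$

where $\psi$ is nondecreasing and tends to zero slowly as $t\to0$. Like (8), this test is weaker than (5), but it gives its discount to the longer steps. With it, a pointwise estimate of the Taylor remainder implies $\liminf\mu_k=0$, together with a corresponding statement at every cluster point. The full limit (10) still holds under the assumptions of [1]. The change of rule is necessary, and differentiability alone is not enough for any deterministic first-order method.

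Some of the ingredients are borrowed. General forcing functions in decrease tests are classical [11]. Deducing finite length from a linear decrease is the argument behind Ekeland's principle [12]. Slope tolerances that vary with the scale appear in the flow-trapping algorithms of [13,14] for smooth functions. Our last counterexample adapts a construction of Katznelson and Stromberg [15]. The new step is Lemma 3.1, which shows that a short step accepted after a long one was rejected must reduce the difference between $f$ and a smooth model of $f$.

Section 2 defines the rules. Section 3 proves global convergence, and Section 4 gives rates. Section 5 shows that the results are sharp.

## 2. Graded Line Search Rules

Let $\Omega=\{x: f(x)\le f_0\}$. The following assumptions are those of [1].

**(H1).** $f$ is bounded below. We put $\Delta=f_0-\inf f$.

**(H2).** $g$ is uniformly continuous on an open convex set $B\supset\Omega$.

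**(H3).** $g$ is Lipschitz continuous on such a set $B$, with constant $L$.

A *gauge* is a nondecreasing function $\psi:(0,\infty)\to[0,1/2]$ such that $\psi(0+)=0$ and $\psi(t)/t$ is nonincreasing. A gauge satisfies $\psi(\lambda t)\ge\lambda\psi(t)$ for $0<\lambda\le1$. It is locally Lipschitz on $(0,\infty)$, and it is either positive or identically zero. Our standard choice is

$$\psi_*(t)=\frac1{2+\ln(1+1/t)}. \tag{12}$$

We measure the Taylor remainder at a single point $x$, from one side only, by

$$\rho_x(t)=\sup_{0<\|h\|\le t}\frac{\max\{0,\ f(x+h)-f(x)-g(x)^Th\}}{\|h\|}. \tag{13}$$

Differentiability gives $\rho_x(0+)=0$. For a fixed gauge $\psi$, our replacement for (H2) is as follows.

**(H0).** Every $x\in\Omega$ satisfies at least one of these conditions:

- (a) $\rho_y(t)\to0$ as $y\to x$ and $t\to0$;
- (b) $\psi$ is positive and $\liminf_{t\to0}\rho_x(t)/\psi(t)=0$.

By the mean value theorem, (a) holds wherever $g$ is continuous. Hence (H2) implies (H0), and so does continuous differentiability. Condition (b) places no restriction on the gradients at points other than $x$, which may even be unbounded near $x$.

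For $\psi=\psi_*$, condition (b) holds whenever $\rho_x(t)=O(t^\nu)$ for some $\nu>0$. Both $\nu$ and the constant may depend on $x$ in any way. This covers every differentiable semialgebraic function, because $\rho_x$ is then a semialgebraic function of one variable that tends to zero, and such a function is $O(t^\nu)$ for some $\nu>0$ [16].

**Graded Armijo Rule.** Choose $0<L_k\le M_0$, where $M_0$ is a constant, and backtrack from (9). The trial lengths are $\beta^j\mu_k/L_k$, $j=0,1,\dots$. Let $\hat t_k$ be the largest one that passes (11), and set $t_k=\hat t_k$.

**Graded Goldstein Rule.** Take any $t_k\ge\hat t_k$ that satisfies (11) and (6).

**Graded Wolfe Rule.** Take any $t_k\ge\hat t_k$ that satisfies (11) and (7).

We call the resulting methods Algorithms (GA), (GG) and (GW), or the *graded algorithms*. No positive lower bound on $L_k$ is required. The restriction $t_k\ge\hat t_k$, which the classical Goldstein and Wolfe rules do not have, ensures that long steps are examined.

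**Lemma 2.1** Under (H1) and (3), each of the three rules admits a step.

**Proof.** Put $\varphi(t)=f(x_k+tu_k)$. Since $\varphi'(0)=-\mu_k$, all small lengths pass (5), and hence (11). So $\hat t_k$ exists.

If $\hat t_k$ violates (6), then continuity and (H1) give $t>\hat t_k$ with $f_k-\varphi(t)=(1-\sigma)\mu_kt$. This length satisfies (6) and (11).

For the Wolfe rule, let $t$ minimize $\varphi(t)+\sigma\mu_kt$ on $[\hat t_k,\infty)$. Then $\varphi'(t)\ge-\sigma\mu_k$, which gives (7). Moreover,

$$f_k-\varphi(t)\ge\sigma(1-\psi(\hat t_k))\mu_k\hat t_k+\sigma\mu_k(t-\hat t_k)\ge\sigma(1-\psi(t))\mu_kt.\qquad\square$$

The analysis uses only the facts that $t_k\ge\hat t_k$ and that $t_k$ passes (11). In particular,

$$f_k-f_{k+1}\ge\tfrac12\sigma\mu_kt_k. \tag{14}$$

## 3. Global Convergence

Throughout Sections 3 and 4, the iterates come from a graded algorithm whose directions satisfy (3). We first compare an accepted step with a rejected one.

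**Lemma 3.1** Let $F:R^n\to R$ have a Lipschitz gradient with constant $K\ge0$, and put $e=f-F$. Suppose that $t_k<r\le\mu_k/M_0$, and let

$$E_k=\max_{\|h\|\le r/\beta}e(x_k+h)-e(x_k).$$

Then

$$e(x_k)-e(x_{k+1})\ge t_k\left[\sigma\bigl(\psi(r)-\psi(t_k)\bigr)\mu_k-\frac{Kr}{\beta}-\frac{E_k}{r}\right]. \tag{15}$$

**Proof.** The first trial length is at least $r$, so some trial length $t$ lies in $[r,r/\beta)$. It fails (11), because $t>t_k\ge\hat t_k$. With $a=-\nabla F(x_k)^Tu_k$, we get

$$at-\tfrac12Kt^2-E_k\le f_k-f(x_k+tu_k)<\sigma(1-\psi(r))\mu_kt.$$

Since $E_k\ge0$, division by $t$ gives

$$a\le\sigma(1-\psi(r))\mu_k+\frac{Kr}{2\beta}+\frac{E_k}{r}.$$

The length $t_k$ passes (11), and $F(x_k)-F(x_{k+1})\le at_k+Kt_k^2/2$. Therefore

$$e(x_k)-e(x_{k+1})\ge t_k\left[\sigma(1-\psi(t_k))\mu_k-a-\tfrac12Kt_k\right].$$

Substituting the bound on $a$ and using $t_k\le r/\beta$ proves (15). $\square$

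**Lemma 3.2** Assume (H0). If the sequence $\{x_k\}$ is infinite and converges, then $\liminf\mu_k=0$.

**Proof.** Let $x_k\to\bar x$. Then $\bar x\in\Omega$ and $t_k\to0$. Suppose that $\mu_k\ge\epsilon>0$ for all large $k$.

If $\bar x$ satisfies (a), there is $\tau>0$ such that $\rho_{x_k}(\tau)\le(1-\sigma)\epsilon$ for all large $k$. Every length $t\le\tau$ then passes (5). Hence $t_k\ge\min\{\epsilon/M_0,\beta\tau\}$, a contradiction.

Now let $\bar x$ satisfy (b), and write $\rho=\rho_{\bar x}$. Choose $R\in(0,\epsilon/M_0]$ with

$$\rho(R)\le\tfrac18\sigma\beta^2\epsilon\,\psi(R),$$

and put $r=\beta R/2$. Since $\psi(r)\ge\beta\psi(R)/2$, we have

$$\frac{R\rho(R)}r\le\tfrac12\sigma\epsilon\,\psi(r).$$

Apply Lemma 3.1 to the affine function $F(x)=f(\bar x)+g(\bar x)^T(x-\bar x)$, with $K=0$. For large $k$ we have $t_k<r$ and $\|x_k-\bar x\|\le R/2$. As $r/\beta=R/2$, definition (13) gives $E_k\le R\rho(R)-e(x_k)$. The bracket in (15) is therefore at least

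$$\tfrac12\sigma\epsilon\,\psi(r)-\sigma\epsilon\,\psi(t_k)+\frac{e(x_k)}r .$$

Both $\psi(t_k)$ and $e(x_k)$ tend to zero. With $\kappa=\sigma\epsilon\psi(r)/4>0$, it follows that

$$e(x_k)-e(x_{k+1})\ge\kappa t_k$$

for all large $k$. Summing from $k$ to infinity yields

$$e(x_k)\ge\kappa\sum_{j\ge k}t_j\ge\kappa\|x_k-\bar x\|.$$

In particular $e(x_k)>0$, so $x_k\ne\bar x$. Thus $\rho(\|x_k-\bar x\|)\ge\kappa$ for all large $k$, which contradicts $\rho(0+)=0$. $\square$

The next lemma is the usual consequence of uniform continuity.

**Lemma 3.3** Assume (H2). Given $\epsilon>0$, choose $\delta\in(0,\epsilon/M_0]$ such that

$$\|g(x)-g(y)\|\le(1-\sigma)\epsilon\quad\text{whenever }x,y\in B,\ \|x-y\|\le\delta. \tag{16}$$

Then $\mu_k\ge\epsilon$ implies $t_k\ge\beta\delta$.

**Proof.** By the mean value theorem, (5) holds for $t\le\delta$ as long as the segment from $x_k$ to $x_k+tu_k$ lies in $B$. If the ray first left the open set $B$ at some $t\le\delta$, continuity of $f$ would put the exit point in $\Omega\subset B$, which is impossible. So all lengths $t\le\delta$ pass (11). The first trial length is at least $\delta$, and hence $\hat t_k\ge\beta\delta$. $\square$

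**Theorem 3.1** Assume (H1) and (3), and let Algorithm (GA), (GG) or (GW) generate an infinite sequence $\{x_k\}$.

(i) If (H0) holds, then $\liminf_{k\to\infty}\mu_k=0$. Moreover, for every cluster point $\bar x$ there is a subsequence with $x_{k_j}\to\bar x$ and $\mu_{k_j}\to0$.

(ii) If (H2) holds, then $\lim_{k\to\infty}\mu_k=0$.

**Proof.** By (H1) and (14), $f_k$ decreases to a finite limit $f_\infty$.

(i) If $\mu_k\ge\epsilon>0$ for all large $k$, then (14) gives $\sum t_k<\infty$. The sequence then converges, contrary to Lemma 3.2.

Suppose that the second assertion fails at a cluster point $\bar x$. Then there are $\epsilon,R>0$ and $k_0$ such that $\mu_k\ge\epsilon$ whenever $k\ge k_0$ and $\|x_k-\bar x\|<R$. Choose $m\ge k_0$ with

$$\|x_m-\bar x\|+\frac{2(f_m-f_\infty)}{\sigma\epsilon}<R.$$

If $x_m,\dots,x_k$ lie in the open ball of radius $R$ about $\bar x$, then (14) gives $\sum_{j=m}^kt_j\le2(f_m-f_\infty)/(\sigma\epsilon)$, so $x_{k+1}$ lies there too. By induction, $\mu_k\ge\epsilon$ for all $k\ge m$. This contradicts the first assertion.

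(ii) By Lemma 3.3 and (14),

$$\#\{k:\mu_k\ge\epsilon\}\le\frac{2\Delta}{\sigma\beta\epsilon\delta}, \tag{17}$$

which is finite for every $\epsilon>0$. $\square$

To state the consequences for the gradients, let

$$S=\{x:\text{ there are }y_j\to x\text{ with }g(y_j)\to0\}.$$

At a point of $S$, zero belongs to the limiting subdifferential of $f$. If $g$ is continuous at $x\in S$, then $g(x)=0$.

**Theorem 3.2** Assume (H0), (H1) and (4), and let a graded algorithm generate an infinite sequence. Then $\liminf\|g_k\|=0$, and every cluster point lies in $S$. Moreover, $\lim\|g_k\|=0$ in each of the following cases:

(i) (H2) holds;

(ii) $\Omega$ is bounded and $g$ is continuous at the points of $S\cap\Omega$.

**Proof.** Since $\|g_k\|\le\mu_k/c$, everything except (ii) follows from Theorem 3.1. In case (ii), every subsequence has a further subsequence converging to some $\bar x\in S\cap\Omega$. Along it, $g_k\to g(\bar x)=0$. $\square$

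**Corollary 3.1** Let $f$ be differentiable and semialgebraic, let $\Omega$ be bounded, and let $\psi=\psi_*$. Under (4), every infinite sequence generated by a graded algorithm has finite length and converges to a point of $S$.

**Proof.** By Theorem 3.2 there is a cluster point $\bar x\in S$. The Łojasiewicz inequality for continuous subanalytic functions [17, Theorem 3.1] gives $C>0$ and $\nu\in[0,1)$ such that $|f(x)-f(\bar x)|^\nu\le C\|g(x)\|$ for all $x$ near $\bar x$ with $f(x)\ne f(\bar x)$.

We now follow [18]. Put $D_k=f_k-f(\bar x)>0$. When $x_k$ is near $\bar x$, concavity, (4) and (14) give

$$D_k^{1-\nu}-D_{k+1}^{1-\nu}\ge(1-\nu)D_k^{-\nu}(f_k-f_{k+1})\ge\frac{(1-\nu)\sigma c}{2C}\,t_k.$$

Start at an index where both $\|x_k-\bar x\|$ and $D_k$ are small. The induction in the proof of Theorem 3.1 then shows that all later iterates stay near $\bar x$ and that $\sum t_k<\infty$. $\square$

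**Remark.** The set $S$ cannot be replaced by the set of zeros of $g$. Let

$$f(y,z)=y^2+z^2+\frac{z^3}{y^4+z^2},\qquad f(0,0)=0.$$

Then $f(y,z)=z+O(y^2+z^2)$, so $g(0,0)=(0,1)$, whereas $g(y,0)=(2y,0)$ for $y\ne0$. From $(1,0)$, Algorithm (GA) with $d_k=-g_k$ and $L_k=4$ generates $x_k=(2^{-k},0)$.

**Remark.** For Algorithm (GA), the proof of Theorem 3.1(i) uses only (H0), (H1) and the continuity of $f$. The vector field $g$ in (13) need not be a gradient. For example, let $f=\min_wF_w$ be continuous and bounded below, where the minimum is attained at each point and each $F_w$ is of class $C^2$. Let $g(x)$ be the gradient of any active $F_w$. Then $\rho_x(t)=O(t)$, so the result applies with $\psi_*$. No compactness or uniformity in $w$ is needed.

## 4. Convergence Rate

We first check that the rates of [1, Theorems 3.4 and 4.1] are preserved. This is standard, and for the linear rate we assume the following.

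**(H4).** $f$ is of class $C^2$, and $mI\preceq\nabla^2f\preceq MI$ on $R^n$ with $m>0$.

**Theorem 4.1** Under (H1) and (H3), a graded algorithm satisfies

$$f_k-f_{k+1}\ge a_0\mu_k^2,\qquad a_0=\frac{\sigma\beta}2\min\left\{\frac1{M_0},\frac{1-\sigma}L\right\}.$$

Under (H4) and (4), every infinite sequence of iterates converges R-linearly to the minimizer $x^*$.

**Proof.** Apply Lemma 3.3 with $\epsilon=\mu_k$ and $\delta=\mu_k\min\{1/M_0,(1-\sigma)/L\}$, and use (14). Under (H4), with $f^*=f(x^*)$,

$$\tfrac m2\|x_k-x^*\|^2\le f_k-f^*\le\frac{\|g_k\|^2}{2m}.$$

Hence $f_{k+1}-f^*\le(1-2ma_0c^2)(f_k-f^*)$, and the second assertion follows. $\square$

Let $N(\epsilon)$ be the largest $N$ such that iterations $0,\dots,N-1$ are performed and all have $\mu_k\ge\epsilon$. Estimate (17) bounds $N(\epsilon)$, and for Hölder gradients it has the familiar order [19]. That bound is governed by the finest scale on which $g$ varies. Lemma 3.1 gives a bound that also exploits smoothness on a coarser scale.

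**Theorem 4.2** Assume (H1) and (H2), and take $\epsilon$ and $\delta$ as in Lemma 3.3. Suppose that $|f-F|\le\eta$ on $R^n$, where $\nabla F$ is Lipschitz with constant $K$. Let $r\in(0,\epsilon/M_0]$ be such that $\theta=\psi(r)-\psi(r/2)$ is positive and

$$\frac{Kr}\beta+\frac{2\eta}r\le\frac{\sigma\theta\epsilon}2. \tag{18}$$

Then

$$N(\epsilon)\le\left(1+\frac{4\Delta}{\sigma\epsilon r}\right)\left(1+\frac{4\eta}{\sigma\beta\theta\epsilon\delta}\right). \tag{19}$$

**Proof.** Call an iteration $k<N(\epsilon)$ long if $t_k\ge r/2$, and short otherwise. By (14), there are at most $4\Delta/(\sigma\epsilon r)$ long iterations.

At a short iteration, apply Lemma 3.1 with $E_k\le2\eta$. By (18) and Lemma 3.3,

$$e(x_k)-e(x_{k+1})\ge\tfrac12\sigma\theta\epsilon t_k\ge\tfrac12\sigma\beta\theta\epsilon\delta.$$

Since $|e|\le\eta$, a block of consecutive short iterations has at most $4\eta/(\sigma\beta\theta\epsilon\delta)$ members. The number of maximal blocks exceeds the number of long iterations by at most one. This proves (19). $\square$

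**Corollary 4.1** Let

$$f(x)=F(x)+\eta W(x/\eta),\qquad0<\eta\le1,$$

where $F$ is bounded below, $|W|\le1$, and $\nabla F$ and $\nabla W$ are Lipschitz with constant $K>0$. With $\psi=\psi_*$,

$$N(\epsilon)=O\bigl(\epsilon^{-4}\ln^4(1/\epsilon)\bigr)\qquad(\epsilon\to0),$$

uniformly in $\eta$. The constants depend only on $\sigma$, $\beta$, $M_0$, $K$ and $F(x_0)-\inf F$.

**Proof.** We have $\Delta\le F(x_0)-\inf F+2$. The gradient $g$ is Lipschitz with constant $2K/\eta$, so we may take

$$\delta=\eta\epsilon\min\{1/M_0,(1-\sigma)/(2K)\}.$$

Put $\ell=\ln(1/\epsilon)$, $c_1=\min\{1,1/M_0,\sigma\beta/(400K)\}$ and $r=c_1\epsilon/\ell^2$. For small $\epsilon$ we have $\ell\ge1$ and $\epsilon^2\le r\le1$, so

$$\theta=\frac{\ln\frac{r+2}{r+1}}{(2+\ln(1+1/r))(2+\ln(1+2/r))}\ge\frac{\ln(3/2)}{36\ell^2}\ge\frac1{100\ell^2}.$$

If $\eta\le\sigma c_1\epsilon^2/(800\ell^4)$, then (18) holds, and each factor in (19) is $O(\ell^2/\epsilon^2)$. Otherwise (17) gives $N(\epsilon)=O(1/(\eta\epsilon^2))=O(\ell^4/\epsilon^4)$. $\square$

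Here the gradient of the perturbation need not be small, and under (4) the method finds a small gradient of $f$ itself. This differs from line search with noise [20], where the target is the underlying smooth function. The classical rules admit no bound that is uniform in $\eta$, as the next example shows.

**Example 4.1** Let $a>0$ satisfy $a^2=\sigma(a^2+1/4)$, so that $a<1/2$. Take

$$F(y,z)=ay+\min\{y,0\}^2,\qquad W(y,z)=\frac{z^2}{1+z^2},\qquad\eta=\frac{\beta^j}4,$$

where $j$ is a positive integer. Run the classical Armijo rule with $d_k=-g_k$ and $s_k=1$ from $(1,\eta)$.

At $(y,\pm\eta)$ with $y\ge4a\eta$, the gradient is $(a,\pm1/2)$. The step size $\alpha=4\eta$ reverses the sign of $z$ and decreases $f$ by exactly $\alpha a^2=\sigma\alpha\|g_k\|^2$. Any larger $\alpha$ leads to $|z|>\eta$, gives a decrease below $\alpha a^2$, and is rejected. Hence $\|g_k\|>1/2$ for all $k\le1/(4a\eta)$. These steps also satisfy (6) and (7), so the Goldstein and Wolfe rules, (NG) and (NW) accept them too.

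## 5. Sharpness Results

Our first result shows that Theorems 3.1(i) and 3.2 are false for the earlier rules, even if the gradient has only one discontinuity.

**Theorem 5.1** Let

$$f(y,z)=y+y^2+z^2+\frac{y^2z^2}{y^4+z^2},\qquad f(0,0)=0. \tag{20}$$

(i) Every infinite run of a graded algorithm with $\psi=\psi_*$ that satisfies (4) has $\|g_k\|\to0$.

(ii) For all admissible $\sigma,\beta,\gamma$, each of the three classical rules and each of (NA), (NG) and (NW) has a run satisfying (4) with $c=1/5$ for which $\|g_k\|\ge1$ and $x_k\to(0,0)\notin S$. The two Armijo runs use (9) with $1\le L_k\le1/\beta$.

**Proof.** The fraction in (20) lies between $0$ and $y^2$. Thus $f$ is coercive and is differentiable at the origin, with a quadratic remainder. It is smooth elsewhere, and

$$\partial_yf=1+2y+\frac{2yz^2(z^2-y^4)}{(y^4+z^2)^2}\ge1-4|y|.$$

So the origin is not in $S$, and (i) follows from Theorem 3.2(ii).

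For (ii), put $Q(y,z)=y+\frac32y^2+z^2$. We have $f\ge Q$ where $|z|\ge y^2$, with equality where $|z|=y^2$. For $y>0$,

$$g(y,\pm y^2)=\bigl(1+2y,\ \pm(\tfrac12+2y^2)\bigr).$$

Fix one of the tests (5) and (8). We construct iterates that alternate between the parabolas $z=\pm y^2$. By symmetry, it suffices to describe a step from $x_k=(y,y^2)$, where $0<y\le y_0$ and $y_0\le1/8$ is small.

*Choice of the step.* For $\lambda\in[0,1/2]$, let $d=(-\lambda,-1)$. The point $x_k+\tau d$ lies on or below the lower parabola exactly when

$$\chi(\tau)=\tau-y^2-(y-\lambda\tau)^2\ge0.$$

The function $\chi$ is concave and is strictly increasing on $[0,2y^2]$. It satisfies $\chi(y^2)<0\le\chi(2y^2)$ and $\chi(2)>0$. It therefore has a unique zero $\tau_\lambda\in(y^2,2y^2]$, which depends continuously on $\lambda$, and $\chi\ge0$ on $[\tau_\lambda,2]$. Uniformly in $\lambda$,

$$f_k-f(x_k+\tau_\lambda d)=\lambda\tau_\lambda(1+O(y)),\qquad-g_k^Td=\lambda+\tfrac12+O(y).$$

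For $\lambda=0$ the decrease is zero, so the test fails. For $\lambda=1/2$ and small $y_0$ the test holds strictly, since $\sigma<1/2$. Choose $\lambda\in(0,1/2)$ for which it holds with equality, and set $d_k=d$ and $\alpha_k=\tau_\lambda$. Then $x_{k+1}=(y',-y'^2)$ with $0<y'<y$. Also $1\le\|g_k\|\le2$ and $\mu_k\ge1/\sqrt5$, so (4) holds with $c=1/5$.

*The Armijo rules.* The quotient $(Q(x_k)-Q(x_k+tu_k))/t$ is strictly decreasing in $t$. The decrease per unit length required by either test is nondecreasing in $t$. Since $f\ge Q$ along the ray for $t_k\le t\le2$, every length in $(t_k,2]$ is rejected. As $t_k\le\mu_k\le2$, we can choose $L_k\in[1,1/\beta]$ so that $t_k$ is one of the trial lengths $\beta^j\mu_k/L_k$. Backtracking then returns $t_k$.

*The other rules.* The decrease is at most $\sigma\mu_kt_k$, so (6) holds. For $y_0\le\gamma/2$,

$$g_{k+1}^Td=-\lambda(1+2y')+\tfrac12+2y'^2\ge-y'\ge-\gamma/2\ge\gamma g_k^Td,$$

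so (7) holds.

Finally, the first coordinates of the iterates decrease. If their limit were positive, then $t_k$, and hence $f_k-f_{k+1}$, would be bounded away from zero. This is impossible, so $x_k\to(0,0)$. $\square$

We next determine which rates a given gauge tolerates. For a positive gauge $\omega$, let $\mathcal D_\omega$ be the class of differentiable functions, in any dimension, that are bounded below and satisfy

$$f(x+h)-f(x)-g(x)^Th=O\bigl(\|h\|\,\omega(\|h\|)\bigr)\qquad(h\to0)$$

at each $x$. The constant may depend on $x$.

**Theorem 5.2** For a gauge $\psi$ and a positive gauge $\omega$, the following are equivalent.

(i) $\limsup_{t\to0}\psi(t)/\omega(t)=\infty$.

(ii) For every $f\in\mathcal D_\omega$, every infinite run of Algorithm (GA) that satisfies (4) has $\liminf\|g_k\|=0$.

If (i) fails, then (ii) already fails with $n=1$, $d_k=-g_k$ and $L_k=1$.

**Proof.** Under (i), every $f\in\mathcal D_\omega$ satisfies (H0)(b) at every point, so Theorem 3.2 gives (ii).

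Suppose that (i) fails. Then $\psi(t)+t=O(\omega(t))$ as $t\to0$. Choose a positive integer power $q$ of $\beta$ with $q<1-\beta$, and put

$$x_k=\frac{q^k}{1-q},\qquad\kappa=1-\frac\beta{1-q}\in(0,1).$$

Take a smooth function $b$, compactly supported in $(-1,1)$, with $b(0)=0$, $b'(0)=1-\sigma$ and $b'\ge-\sigma/2$. Let $w_k=c_0x_k^2$, where $c_0>0$ is so small that the intervals $[x_k-w_k,x_k+w_k]$ are disjoint and $w_k\le x_k/2$. Define

$$f(x)=\sigma x+\sum_{k\ge0}w_k\,b\!\left(\frac{x-x_k}{w_k}\right)\qquad(x\ge0),$$

$$f(-v)=-\sigma v+v^2+\frac2{\kappa^2}\int_0^v\psi(s)\,ds\qquad(v>0).$$

This function is coercive, and its derivative is locally Lipschitz away from $0$. At the origin, $f(h)=\sigma h+O(h^2+|h|\psi(|h|))$. Hence $f\in\mathcal D_\omega$.

We have $f(x_k)=\sigma x_k$ and $f'(x_k)=1$, so the trial lengths at $x_k$ are the powers of $\beta$. The length $q^k$ leads to $x_{k+1}$ and passes (11).

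A larger trial length satisfies $t\ge q^k/\beta$, so it leads to the point $-v$ with $v=t-x_k\ge\kappa t$. The gauge properties give

$$2\int_0^v\psi(s)\,ds\ge v\psi(v)\ge\kappa^2t\psi(t).$$

Therefore

$$f(x_k)-f(x_k-t)<\sigma t-t\psi(t)\le\sigma(1-\psi(t))t,$$

and $t$ is rejected. The algorithm thus generates $\{x_k\}$, with $g_k=1$ for all $k$. $\square$

Every prescribed rate $\omega$ is therefore handled by some rule, for instance by $\psi=\min\{\sqrt\omega,1/2\}$. The classical Armijo rule, which is the case $\psi=0$, handles none, not even a quadratic remainder at every point.

The last theorem shows that no choice of directions and steps can cover all differentiable functions. By a *deterministic first-order method* we mean a procedure that selects each evaluation point from the earlier points and the values of $f$ and $g$ at them.

**Theorem 5.3** For every deterministic first-order method on $R$, there is a differentiable, Lipschitz, coercive function $f$ such that $f'\ge1$ at every point the method evaluates.

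**Proof.** Let $p(x)=(1+|x|)^{-1/2}$. As in [15], the average of $p$ over an interval $[a,b]$ is at most $4\min\{p(a),p(b)\}$. To see this, assume by symmetry that $|a|\le b$. If $a\ge0$, the average equals $2/(\sqrt{1+a}+\sqrt{1+b})\le2p(b)$. If $a<0$, it is at most $(2/b)\int_0^bp\le4p(b)$. The same bound holds for translates, dilates and positive multiples of $p$.

We construct $C^1$ functions $F_m=F_{m-1}+b_m$, starting from $F_0(x)=\sqrt{1+x^2}$. Let $q_m$ be the $m$th point evaluated when the method runs on $F_{m-1}$. Inductively, $F_{m-1}'\ge1$ at $q_1,\dots,q_{m-1}$.

If $F_{m-1}'(q_m)\ge1$, put $b_m=p_m=0$. Otherwise $q_m$ is a new point. In that case, take a smooth function $\zeta$ that equals $1$ near $q_m$ and whose compact support contains no earlier point. For $w>0$, put

$$p_m(x)=\bigl(1-F_{m-1}'(q_m)\bigr)\,p\!\left(\frac{x-q_m}w\right),\qquad b_m(x)=\zeta(x)\int_{q_m}^xp_m(s)\,ds.$$

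Then $F_m'(q_m)=1$, and the data at the earlier points are unchanged.

As $w\to0$, the function $p_m$ stays bounded and tends to zero uniformly outside each neighborhood of $q_m$. Hence $b_m$ and $b_m'-p_m$ tend to zero uniformly on $R$. Using also the continuity of $F_{m-1}'$ at $q_m$, we can fix $w$ so that

$$|b_m|\le2^{-m},\qquad|b_m'-p_m|\le2^{-m},\qquad\sup F_m'\le\max\{1,\sup F_{m-1}'\}+2^{-m}.$$

It follows that $F_m'\le2$ for all $m$. Consequently

$$\sum_{j\le m}p_j\le F_m'-F_0'+1\le4.$$

Set $f=F_0+\sum_mb_m$. This function is coercive, because $|f-F_0|\le1$. For every $x$ and every $h\ne0$,

$$\left|\frac{b_m(x+h)-b_m(x)}h\right|\le4p_m(x)+2^{-m}.$$

The right-hand sides have sum at most $17$. So $f$ is Lipschitz, and dominated convergence shows that it is differentiable everywhere, with $f'=F_0'+\sum_mb_m'$.

For $j>m$, both $b_j$ and $b_j'$ vanish at $q_m$. The method therefore receives the same data from $f$ as in the construction. It evaluates $q_1,q_2,\dots$, and $f'(q_m)=F_m'(q_m)\ge1$ for every $m$. $\square$

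## 6. Conclusions

Letting the Armijo constant depend on the trial length makes continuity of the gradient unnecessary for backtracking. For objectives that are bounded below and directions that satisfy the angle condition, the pointwise assumption (H0) gives $\liminf\|g_k\|=0$ and places every cluster point in $S$. The full limit is proved only under one of the additional conditions in Theorem 3.2, the first of which is the assumption of [1]. The earlier rules do not have this property, the relation between the gauge and the admissible rates is exact, and differentiability alone is insufficient for every deterministic first-order method.

The runs that defeat the earlier rules are tuned to their parameters, and we have made no numerical comparison. How much the graded test helps on rough objectives in practice remains to be studied, as does the best exponent in Corollary 4.1.
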